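# Paying with Influence: Inverse-Loss Weighting Makes Non-IID Federated Learning Nearly Truthful and Efficient without Payments

Claude

*Autonomous unpublished manuscript*

## Abstract

Clients in federated learning (FL) can save effort by training on little data, and they can distort their updates to pull the global model towards their own distribution. Existing remedies pay the clients or give them individually degraded models. Kundroo, Singh and Kim recently proposed FedLBW, which weights each local model by its inverse validation loss, and suggested without proof that it encourages better local training. We prove that it induces almost exactly the socially optimal amount.

We study a high-dimensional Gaussian model with $K\ge20$ non-IID clients, hidden effort and arbitrary reports. Let $\varepsilon$ be the ratio of the optimal learning cost to the client heterogeneity. For equal costs and small $\varepsilon$, every equilibrium of FedLBW is nearly truthful and within a factor $1+1/K+O(K\varepsilon)$ of the social optimum. Adding one constant to the loss improves the factor to $1+1/K+O(\varepsilon)$. No money is used, all clients receive the same model, and the proxy size does not depend on the dimension. FedAvg loses a factor of at least $\sqrt K/2$ even when reports are forced to be honest. We also show that the inverse is the only function of the loss that gives truthful weights.

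## 1. Introduction

A federated model is a public good. Each of $K$ clients bears the whole cost of its training but receives only a $1/K$ share of the benefit, so clients train too little. Non-IID data adds a second difficulty: clients disagree about the best model, and each gains by exaggerating its update. The server can observe neither the effort nor the exaggeration.

FedLBW [1] replaces the sample-size weights of FedAvg [2] by weights proportional to the inverse loss on a small server-side proxy dataset. Its authors list better training incentives among its main benefits, but their analysis treats clients as obedient. The claim is far from obvious. An unpaid client has no evident reason to want a larger weight. If it does want one, it may lie or overspend to get it.

We show that the two difficulties can cancel. A non-IID client values weight because weight moves the global model towards its own optimum. Inverse-loss weighting withdraws this influence at almost exactly the rate at which the client's error harms the federation.

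Our contributions are the following.

- **Efficiency of every equilibrium.** One inequality, valid for all strategy profiles, bounds inefficiency and misreporting by what clients would gain from switching to honest training (Theorem 4.1). It covers mixed, coarse correlated and approximate equilibria.
- **Two versions of the rule.** Unmodified FedLBW needs no knowledge of the costs or the heterogeneity. A calibrated offset makes the leading terms of the guarantee uniform in $K$ (Corollaries 4.1 and 4.2).
- **Converse results.** Three versions of FedAvg fail, no other function of the loss is truthful, and heterogeneity is needed (Section 5).

Section 2 reviews related work and Section 3 defines the game. Section 4 proves the main theorem, Section 5 gives the converse results, and Section 6 concludes.

## 2. Related Works

Server-side data is used to set aggregation weights in Sageflow [3], which also uses inverse losses, and in FedLAW [4] and MeritFed [5]. These works do not analyze self-interested clients.

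Inefficient equilibria in collaborative learning were studied by Blum et al. [6] and Karimireddy et al. [7]. Payments can induce optimal effort [8], improve welfare [9] or deter manipulated updates [10]. Without payments, the usual instrument is to give different clients different outputs [7, 11]. The closest result is that of Chen, Zhu and Kandasamy [11]. For IID Gaussian data with hidden effort and arbitrary reports, they corrupt what each client receives and obtain an equilibrium within a factor of two of optimal. Recent work considers equilibrium-seeking training [12] and data of unequal relevance [13]. Our hierarchical model of heterogeneity is of the kind used by Donahue and Kleinberg [14].

Several ideas below have precedents in economics. Budgets of influence across many decisions can replace money [15, 16], and the geometric median limits influence in a similar way [17]. In those works agents know their preferences at no cost. With payments, truthful and efficient mechanisms induce efficient information acquisition under private values [18]. Disagreement can motivate committee members to become informed [19]. Our proof sums unilateral deviations, as in smoothness arguments [20].

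To our knowledge, no earlier FL mechanism approaches the social optimum under both hidden effort and arbitrary reports while using one shared model and no payments. Our guarantee also holds for every equilibrium. Under the geometric median, by contrast, it is an equilibrium for all clients to spend nothing and report the same arbitrary point.

## 3. FedLBW with Strategic Clients

### 3.1. Motivation and Overview

The following calculation is only a guide to the proof. Suppose all client optima lie at distance $s$ from their mean, so each has validation loss $2s^2$. An independent error of small squared size $v$ raises a client's loss to $2s^2+v$ and lowers its weight by about $v/(2s^2K)$. A unit of weight is worth about $2s^2$ to the client, so it loses $v/K$.

The same error adds $v/K^2$ to the error of the global model, which costs the $K$ clients $v/K$ in total. Private and social costs therefore agree, whatever the value of $s$.

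### 3.2. Problem Formulation

Client $c\in\{1,\dots,K\}$ has optimum $\theta_c=\theta_0+\xi_c\in\mathbb R^d$. The common part $\theta_0$ is arbitrary, and the $\xi_c\sim N(0,\zeta^2I/d)$ are independent. With $\mu=\frac1K\sum_c\theta_c$, the local and global losses are
$$F_c(w)=\|w-\theta_c\|^2,\qquad L(w)=\frac1K\sum_cF_c(w)=L(\mu)+\|w-\mu\|^2 .$$

A client does not know $\theta_c$. It chooses an effort $n_c\ge0$, proportional to its sample size, pays $\Phi_c(n_c)$, and observes
$$\hat\theta_c\sim N\big(\theta_c,\ I/(n_cd)\big)$$
with independent noise. It observes nothing if $n_c=0$. Given $\theta_0$ and $\hat\theta_c$, the law of $\theta_c$ is $N(m_c,r(n_c)I/d)$, where $m_c$ is the posterior mean and
$$r(n)=(\zeta^{-2}+n)^{-1}.$$

If the global model is $x$, client $c$ has cost $J_c=\mathbb E[F_c(x)+\Phi_c(n_c)]$. The **social cost** is $\sum_cJ_c$ minus the expected loss of the best shared model:
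$$\mathrm{SC}=\mathbb E\Big[K\|x-\mu\|^2+\sum_c\Phi_c(n_c)\Big].$$
A planner who dictates the efforts, sees every $\hat\theta_c$ and even knows $\theta_0$ would output the average of the $m_c$. Its social cost is
$$\mathrm{OPT}=\sum_c\min_n\big[r(n)/K+\Phi_c(n)\big].$$
We measure the cost of learning against the heterogeneity by
$$\varepsilon=\zeta^{-2}\max_c\min_n\big[r(n)+K\Phi_c(n)\big].$$
Thus $\mathrm{OPT}\le\varepsilon\zeta^2$, with equality for equal costs. If $\Phi_c(n)=\gamma n$, then $\varepsilon\le2\sqrt{K\gamma}/\zeta^2$.

### 3.3. The Algorithm

**Algorithm 1** (one round with offset $\kappa\ge0$; FedLBW is the case $\kappa=0$).

1. Client $c$ sees a side signal $Y_c$, privately chooses $n_c$, and observes $\hat\theta_c$.
2. It submits a model $w_c$, which may be any measurable function of $(Y_c,\hat\theta_c)$.
3. The server evaluates a proxy loss $\widehat L$ on the submissions and outputs
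$$x=\frac{\sum_c w_c/(\widehat L(w_c)+\kappa)}{\sum_c1/(\widehat L(w_c)+\kappa)}.$$

The vector $(\theta_0,Y_1,\dots,Y_K)$ may have any law that is independent of the $\xi_c$ and the sampling noise. Clients can therefore have any knowledge of $\theta_0$ and can use private or shared coins.

### 3.4. Server-Side Proxy Dataset

The proxy is hidden from the clients. It only has to estimate $L$, with small relative error, at the submitted points.

For example, in linear regression the server may hold $k$ standard Gaussian inputs $X_{c,i}$ per client, with labels $\langle X_{c,i},\theta_c\rangle$, and let $\widehat L$ be the mean squared error. Then $\widehat L(w)/L(w)$ is a convex combination of $\chi_k^2/k$ variables. By Jensen's inequality, Assumption 3 below holds with $\nu=O(k^{-1/2})$ for large $k$, in every dimension. When $Kk\ll d$, such a proxy is far too small to train on.

### 3.5. Advantages and Limitations

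The server never verifies a sample size, transfers money or withholds the model. For $\kappa=0$ it needs to know none of $\theta_0$, $\zeta$ and $\Phi_c$.

The analysis concerns one round, squared loss and equally heterogeneous Gaussian clients. Any label-noise floor must be subtracted from the proxy loss. Clients must also be bound by the shared model, as when one model is deployed for all of them. A client that could simply use its own model would have no reason to value influence.

## 4. Equilibrium Analysis of FedLBW

### 4.1. Notations for Analysis

A bar or $\operatorname{avg}$ denotes an average over clients. The positive constants $C$ and $\alpha$, and those in $O(\cdot)$, are absolute. The constants in $C_K$ and $O_K(\cdot)$ depend only on $K$.

- $s^2=(1-1/K)\zeta^2$ and $a=1+1/K+\kappa/s^2$.
- $\psi_c(n)=a\,r(n)/K+\Phi_c(n)$, with minimizer $n_c^\circ$.
- The **honest strategy** uses effort $n_c^\circ$ and submits $\hat\theta_c$ unchanged.
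- $r_c=r(n_c)$, $r_c^\circ=r(n_c^\circ)$, $v_c=1/n_c^\circ$ and $V=\max_c|v_c-\kappa|$.
- The **total regret** of a strategy profile $\sigma$ is
$$R=\sum_c\big[J_c(\sigma)-J_c(\text{honest}_c,\sigma_{-c})\big].$$

Every Bayes–Nash or coarse correlated equilibrium has $R\le0$. Misplaced effort, avoidable model error and misreporting are measured by the nonnegative variables
$$A=\sum_c[\psi_c(n_c)-\psi_c(n_c^\circ)],\qquad B=\big(\|x-\mu\|^2-\bar r/K\big)_+,$$
$$M=\operatorname{avg}\min\{\|w_c-m_c\|^2,\zeta^2\}.$$

### 4.2. Assumptions

**Assumption 1 (Clients).** $K\ge20$ and $d\ge4K$. Each $\Phi_c:[0,\infty)\to[0,\infty)$ is continuous and convex, and tends to infinity.

**Assumption 2 (Heterogeneity).** $\varepsilon\le\varepsilon_0$ for a sufficiently small absolute constant $\varepsilon_0$, and $0\le\kappa\le2\varepsilon\zeta^2$.

**Assumption 3 (Proxy accuracy).** There is $\nu\le1$ such that, conditionally on $\theta_0,\dots,\theta_K$ and all client information, every fixed $w$ satisfies
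$$\mathbb E\Big[\Big(\max\Big\{\frac{\widehat L(w)}{L(w)},\frac{L(w)}{\widehat L(w)}\Big\}-1\Big)^8\Big]\le\nu^8 .$$

The definitions give $\psi_c(n_c^\circ)\le a\varepsilon\zeta^2/K$, and also
$$r_c^\circ\le\varepsilon\zeta^2,\qquad v_c=r_c^\circ(1+v_c/\zeta^2)\le2\varepsilon\zeta^2,\qquad \sum_c\psi_c(n_c^\circ)\le a\,\mathrm{OPT}.\tag{1}$$
By optimality, $a(r_c^\circ)^2/K$ is a subgradient of $\Phi_c$ at $n_c^\circ$. Since $n_c-n_c^\circ=1/r_c-1/r_c^\circ$, Cauchy–Schwarz gives
$$A\ge\operatorname{avg}\frac{(r_c-r_c^\circ)^2}{r_c}\ge\frac{N^2}{\bar r},\qquad N:=\operatorname{avg}|r_c-r_c^\circ|.\tag{2}$$

### 4.3. Key Technical Bounds

This subsection is deterministic. We assume that $\widehat L=L$ and that $u_c=\theta_c-\mu$ has norm exactly $s$ for every $c$. Section 4.4 removes both simplifications.

Choose units in which $s^2+\kappa=1$, so that $\ell(w):=L(w)+\kappa=1+\|w-\mu\|^2$. For arbitrary reports, define
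$$q_c=2/\ell(w_c),\qquad h_c=q_c-1\in(-1,1],\qquad \delta_c=q_c(w_c-\mu)-u_c,$$
$$D_c=\|\delta_c\|^2+h_c^2,\qquad Q=\sum_cq_c,\qquad Q_c=Q-h_c .$$
Then $\max\{1,Q-1\}\le Q_c\le Q+1$, and the error of the global model is $z:=x-\mu=\sum_c\delta_c/Q$.

**Lemma 4.1 (Influence acts as a scoring rule).** For every report,
$$\|u_c+\delta_c\|^2+h_c^2=1,\qquad -2\langle u_c,\delta_c\rangle=D_c-\kappa,\qquad q_c\|w_c-\theta_c\|^2=D_c-h_c\kappa,\tag{3}$$
and $D_c\le4$. If $\kappa=0$ and all other clients report their optima, then $\theta_c$ is the unique best report of client $c$. This holds for every $K\ge2$.

*Proof.* We have $\|u_c+\delta_c\|^2=q_c^2(2/q_c-1)=1-h_c^2$. Expanding the square and using $\|u_c\|^2=1-\kappa$ gives the second identity. Equivalently, $D_c=2-\kappa-2\langle u_c,u_c+\delta_c\rangle$, which is at most $4$. Comparing this with
$$q_c\|w_c-\theta_c\|^2=2-q_c\kappa-2\langle u_c,u_c+\delta_c\rangle$$
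gives the third identity.

In the last claim $z=\delta_c/Q$, so
$$F_c(x)=1+\frac{q_c}{Q}\|w_c-\theta_c\|^2+\frac{\|\delta_c\|^2}{Q^2}.$$
This equals $1$ at $w_c=\theta_c$ and is larger elsewhere. ∎

The next lemma deals with profiles in which everyone may lie. Let $x^c$ be the aggregate after the report of client $c$ is replaced by $\theta_c$ with weight $1$. Put
$$\Gamma=\sum_c\Big[F_c(x)-F_c(x^c)+\frac{\kappa}{Q_c}\Big],\qquad \mathcal D=\bar D+\|z\|^2,\qquad \lambda=\frac K{Q+1}\ge\frac13 .$$

**Lemma 4.2 (Lies create regret).** We have $\Gamma=\sum_cE_c/Q_c$, where
$$E_c=D_c+2h_c\langle u_c,z\rangle+2\|z\|^2+\frac{2h_c}{Q}\langle z,\delta_c-q_cz\rangle-\frac{\|\delta_c-h_cz\|^2}{Q_c}.\tag{4}$$
Moreover, $\Gamma\ge\lambda\mathcal D/60$.

*Proof.* Let $g_c=\delta_c-h_cz$, so that $x^c=x-g_c/Q_c$. By (3), the $c$-th term of $\Gamma$ is
$$\frac1{Q_c}\Big[D_c+2h_c\langle u_c,z\rangle+2\langle z,g_c\rangle-\frac{\|g_c\|^2}{Q_c}\Big].$$
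Since $\sum_c(g_c-z)=0$, we may subtract $\frac2Q\langle z,g_c-z\rangle$ from each term. Using $1/Q_c-1/Q=h_c/(QQ_c)$ gives (4).

*Case $Q\ge7$.* Write $Z=\|z\|$ and $b=\|\delta_c\|$. As $|h_c|\le1$, $h_cq_c\le2$ and $Q_c\ge6$,
$$E_c\ge b^2+h_c^2-2|h_c|Z+2Z^2-\tfrac27bZ-\tfrac47Z^2-\tfrac16(b+Z)^2 .$$
Apply $2|h_c|Z\le\frac{19}{20}h_c^2+\frac{20}{19}Z^2$ and $bZ\le b^2+Z^2/4$. The remaining coefficients of $b^2$, $h_c^2$ and $Z^2$ are all at least $1/20$. Hence $\Gamma\ge\lambda\mathcal D/20$.

*Case $Q<7$.* We have
$$x^c-\theta_c=\Big(1-\frac1{Q_c}\Big)(x-\theta_c)+\frac1{Q_c}\,q_c(x-w_c).$$
Also $\|x-w_c\|^2\le(\|z\|+\|w_c-\mu\|)^2\le\ell(x)\ell(w_c)$. Convexity of the squared norm therefore gives
$$F_c(x)-F_c(x^c)\ge\frac{F_c(x)-2q_c\ell(x)}{Q_c}.$$
Since $\sum_c(F_c(x)+\kappa)=K\ell(x)$,
$$\Gamma\ge\frac{\ell(x)}{Q+1}\Big[K-\frac{2Q(Q+1)}{\max\{1,Q-1\}}\Big]\ge\frac{\ell(x)}{Q+1}\Big[K-\frac{56}3\Big]\ge\frac{\lambda\,\ell(x)}{15}.$$
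Finally, $\mathcal D\le4+\|z\|^2\le4\ell(x)$. ∎

We now add imperfect knowledge. Write $\theta_c=m_c+e_c$, where $e_c$ is the part that client $c$ has not learned. Let $w_c^\circ=\theta_c+e_c^\circ$ be its report after switching to the honest strategy, and let $x_c^\circ$ be the resulting aggregate. The realized total regret is
$$\mathcal R=\sum_c\big[F_c(x)-F_c(x_c^\circ)+\Phi_c(n_c)-\Phi_c(n_c^\circ)\big].$$

Place the origin at $\theta_0$. Call the configuration **orthogonal** if:

- the $3K$ vectors $m_c,e_c,e_c^\circ$ are pairwise orthogonal, with squared norms $\zeta^2-r_c$, $r_c$ and $v_c$;
- every $e_c$ and $e_c^\circ$ is orthogonal to every report $w_j$.

In such a configuration $\|u_c\|=s$ holds automatically.

**Lemma 4.3 (Inefficiency creates regret).** Every orthogonal configuration satisfies
$$\mathcal R\ge\alpha(A+B)-C(\varepsilon V+\varepsilon^2\zeta^2/K),\qquad \mathcal R\ge\alpha M-C\varepsilon^2\zeta^2 .$$

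*Proof.* In our units $0.95\le s^2\le\zeta^2\le2$ and $a=1/s^2+1/K$. By (1), the quantities $\kappa$, $V$, $v_c$, $r_c^\circ$ and $\sum_c\Phi_c(n_c^\circ)$ are $O(\varepsilon)$.

*Step 1: the honest deviation.* Since $\ell(w_c^\circ)=2+v_c-\kappa$, this report has weight $1-t_c$, where $2t_c=v_c-\kappa+O(V^2)$. Orthogonality gives
$$F_c(x_c^\circ)=\frac{F_c(x^c)+(1-t_c)^2v_c/Q_c^2}{(1-t_c/Q_c)^2}.$$
Expanding in $t_c$, we obtain $\mathcal R=\Gamma-\Pi+\sum_c[\Phi_c(n_c)-\Phi_c(n_c^\circ)]$, where
$$\Pi=\sum_c\frac1{Q_c}\Big[v_c+\frac{v_c}{Q_c}+(v_c-\kappa)\big(F_c(x^c)-1\big)+O(\varepsilon V)\big(1+F_c(x^c)\big)\Big].\tag{5}$$

*Step 2: limits on accuracy.* Let $b=\|w_c-\theta_c\|^2=\|w_c-m_c\|^2+r_c$. Then $q_c\ge2/(3+2b)$, and $q_cb\le D_c+\kappa$ by (3). Thus $\min\{b,2\}\le4(D_c+\kappa)$. Moreover, $z=(x-\bar m)-\bar e$ is an orthogonal decomposition with $\|\bar e\|^2=\bar r/K$. Consequently
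$$\bar r+M=O(\mathcal D+\varepsilon),\qquad B=\|x-\bar m\|^2=\|z\|^2-\bar r/K.\tag{6}$$

*Step 3: large errors.* As $\Gamma\ge0$, we have $\sum_cF_c(x^c)\le K\ell(x)\le K(1+\mathcal D)$. Also $1/Q_c\le3\lambda/K$. So (5) gives
$$\Pi+\sum_c\Phi_c(n_c^\circ)\le O(\varepsilon)\,\lambda(1+\mathcal D).$$
Fix a large absolute constant $\Lambda$. If $\mathcal D>\Lambda\varepsilon$ and $\varepsilon_0$ is small, the right side is at most $\Gamma/2$ by Lemma 4.2. Then $\mathcal R\ge\mathcal D/360+\sum_c\Phi_c(n_c)$. Both claims follow from (6) and $A\le a\bar r+\sum_c\Phi_c(n_c)$.

*Step 4: small errors.* From now on $\mathcal D\le\Lambda\varepsilon$. Define
$$y_c=m_c-\bar m,\qquad p_c=q_c(w_c-\bar m),\qquad G_c=s\,\|p_c-y_c/s^2\|,$$
$$H=(\operatorname{avg}h_c^2)^{1/2},\qquad S=\operatorname{avg}G_c^2+H^2+B.$$
Both $\bar r$ and $H^2$ are $O(\varepsilon)$, and both $K/Q$ and $K/Q_c$ equal $1+O(H)$. All remainders will be bounded by a multiple of
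$$\Xi=\varepsilon V+\varepsilon^2/K+H\varepsilon/K+V\sqrt B+HN+HS .$$

We use $\langle e_c,\bar e\rangle=r_c/K$ and the orthogonal decompositions
$$u_c=y_c+(e_c-\bar e),\qquad u_c+\delta_c=p_c-q_c\bar e,\qquad \delta_c=(p_c-y_c)-(e_c+h_c\bar e).$$
The first two give
$$\|y_c\|^2=s^2-r_c+(2r_c-\bar r)/K,\qquad \|p_c\|^2=1-h_c^2-q_c^2\bar r/K.$$
Insert these into the identity $\|p_c-y_c\|^2=G_c^2+\kappa\|p_c\|^2-(\kappa/s^2)\|y_c\|^2$. With $b_c=(\varepsilon+|h_c|)(r_c+\bar r)/K$, we get
$$D_c=G_c^2+s^2h_c^2+r_c/s^2+O(b_c),\qquad h_c\langle u_c,z\rangle=h_c\langle y_c,x-\bar m\rangle+O(b_c).\tag{7}$$
Here $\bar b=O(\Xi)$, because $r_c\le O(\varepsilon)+|r_c-r_c^\circ|$ and $|h_c|\le KH$. From (1) we also have $v_c=r_c^\circ/s^2+O(\varepsilon V+\varepsilon^2/K)$.

Split $E_c-v_c-v_c/Q_c=E_c'+E_c''$, where
$$E_c'=D_c-v_c+2h_c\langle u_c,z\rangle+2B,$$
$$E_c''=\frac{2\bar r}K+\frac{2h_c}Q\langle z,\delta_c-q_cz\rangle-\frac{\|\delta_c-h_cz\|^2+v_c}{Q_c}.$$
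We have $\|y_c\|\le1$ and $s^2H^2-2H\sqrt B+2B\ge(H^2+B)/3$. Hence (7) gives
$$\operatorname{avg}E_c'\ge\frac{\bar r-\bar r^\circ}{s^2}+\frac S3-O(\Xi),\qquad \operatorname{avg}|E_c'|=O(S+N+\Xi).$$
Since $\mathcal D=O(\varepsilon)$, we have $\operatorname{avg}|E_c''|=O(\varepsilon/K)$. Cauchy–Schwarz and (7) give
$$\operatorname{avg}E_c''\ge\frac{2\bar r-\bar D-\bar v}K-O\Big(\frac{H\varepsilon}K\Big)\ge\frac{\bar r-\bar r^\circ-S}K-O(\Xi).$$

For the last two terms of (5), note that
$$F_c(x^c)=s^2-2\langle u_c,z\rangle-\frac{D_c-\kappa+2h_c\langle u_c,z\rangle}{Q_c}+\Big\|z-\frac{g_c}{Q_c}\Big\|^2$$
and $|\langle u_c,z\rangle|\le\sqrt B+\bar r$. So $\operatorname{avg}|F_c(x^c)-1|=O(\sqrt B+\varepsilon)$, and those terms contribute $O(\Xi)$.

Replacing $1/Q_c$ by $1/K$ in $\sum_c(E_c'+E_c'')/Q_c$ costs $O(H)\operatorname{avg}(|E_c'|+|E_c''|)=O(\Xi)$. As $1/3-1/K\ge1/4$, we conclude that
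$$\Gamma-\Pi\ge a(\bar r-\bar r^\circ)+S/4-O(\Xi),\qquad\text{so}\qquad \mathcal R\ge A+S/4-O(\Xi).$$

*Step 5: absorbing the remainders.* By (2), $HN+HS=O(\sqrt\varepsilon)(A+S)$. Young's inequality bounds $H\varepsilon/K+V\sqrt B$ by a small multiple of $S$ plus $O(\varepsilon^2/K^2+V^2)$. For small $\varepsilon_0$ this leaves
$$\mathcal R\ge A/2+S/8-O(\varepsilon V+\varepsilon^2/K),$$
which proves the first claim.

For the second claim, write $q_c(w_c-m_c)=(p_c-y_c/s^2)+(\kappa/s^2-h_c)y_c$. If $|h_c|\le1/2$, then $\|w_c-m_c\|=O(G_c+|h_c|+\varepsilon)$. Otherwise $\zeta^2\le8h_c^2$. Hence $M=O(S+\varepsilon^2)$. ∎

### 4.4. Main Result

**Theorem 4.1 (Truthfulness and efficiency without payments).** Under Assumptions 1–3, let
$$\Delta=\varepsilon V+\frac{\varepsilon^2\zeta^2}K+C_K\big(\nu+d^{-1/2}\big)\zeta^2 .$$
Every strategy profile in Algorithm 1 satisfies $R\ge-C\Delta$ and
$$\mathrm{SC}\le\Big(1+\frac1K+\frac\kappa{s^2}\Big)\mathrm{OPT}+CK(R_++\Delta),\qquad \mathbb E M\le C(R_++\Delta+\varepsilon^2\zeta^2).$$
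At every Bayes–Nash or coarse correlated equilibrium, both bounds hold with $R_+=0$. If all other clients are honest, no change of effort and report gains a client more than $C\Delta$.

*Proof.* It suffices to show
$$R\ge\alpha\,\mathbb E[A+B]-C\Delta,\qquad R\ge\alpha\,\mathbb EM-C(\Delta+\varepsilon^2\zeta^2).\tag{8}$$
The bound on $\mathrm{SC}$ then follows from (1) and
$$K\|x-\mu\|^2+\sum_c\Phi_c(n_c)\le KB+A+\sum_c\psi_c(n_c^\circ).$$
The last statement is $R\ge-C\Delta$ for a profile with a single deviating client, since all other terms of $R$ then vanish.

Keep the units $s^2+\kappa=1$, take $\alpha\le1$, and let $W$ denote either $A+B$ or $M$.

*Coupling.* Condition on $\theta_0$ and the side signals, which fixes the efforts. Place the origin at $\theta_0$, and generate each honest deviation with fresh sampling noise. Then $R=\mathbb E\mathcal R$, and we can write
$$m_c=\sqrt{\zeta^2-r_c}\,U_c,\qquad e_c=\sqrt{r_c}\,U_c',\qquad e_c^\circ=\sqrt{v_c}\,U_c'',$$
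with $3K$ independent $N(0,I/d)$ vectors. The reports are functions of $U_1,\dots,U_K$.

Apply Gram–Schmidt to $U_1,\dots,U_K$, add the reports to the span, and continue with the $U_c'$ and $U_c''$. Replacing each Gaussian vector by its resulting unit vector gives an orthogonal configuration with the same efforts and reports.

A vector $U$ moves by at most $2\|PU\|+|\|U\|-1|$, where $P$ is a projection of rank less than $4K$ that is independent of $U$. The largest movement $\rho$ therefore has $L^8$ norm $O_K(d^{-1/2})$.

Let $1+\eta$ be the largest value of $\max\{\widehat L/L,L/\widehat L\}$ at the $2K$ points $w_c,w_c^\circ$, and put $\omega=\rho+\eta$. By Assumption 3,
$$\|\omega\|_{L^8}=O_K(\nu+d^{-1/2}).$$

*A crude bound.* Let $T=\sum_cF_c(x_c^\circ)$. We have $W\le\|x-\mu\|^2+\sum_c\Phi_c(n_c)+3$ and $\sum_c\Phi_c(n_c^\circ)\le1$, so
$$\mathcal R\ge W+KL(\mu)-T-4.\tag{9}$$
Jensen's inequality and the form of the weights give $\ell(x_c^\circ)\le K(1+\eta)^2\ell(w_c^\circ)$, whatever the other clients submit. Since $F_c\le K\ell$, Hölder's inequality yields $\|T\|_{L^2}=O_K(1)$. In particular, $R$ is well defined in $(-\infty,\infty]$.

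Choose small constants $\omega_0,Q_0>0$ that depend only on $K$. Let $Q$ be the total weight in the orthogonal configuration.

*Case $\omega>\omega_0$.* By (9), $\mathcal R\ge W-T-4$. By Cauchy–Schwarz and Markov's inequality,
$$\mathbb E\big[(T+4)\mathbf 1_{\omega>\omega_0}\big]=O_K(\|\omega\|_{L^2}).$$

*Case $\omega\le\omega_0$ and $Q\ge Q_0$.* The vectors $\theta_c,m_c,w_c^\circ$ differ by $O(\rho)$ between the two configurations. The function $\sqrt{\ell(w)}$ is Lipschitz in $w$ and in the $\theta_c$, and it is at least $1$ in the orthogonal configuration. Corresponding weights therefore agree up to a factor $1+O(\omega)$.

By (3), each weighted report $q_c(w_c-\mu)$ has norm at most $1$. The total weight is at least $Q_0$, and it is at least $1/2$ after an honest deviation. So every aggregate lies within $O_K(1)$ of $\mu$ and changes by $O_K(\omega)$ between the two configurations. The quantities $\mathcal R$ and $W$ also change by $O_K(\omega)$. Thus Lemma 4.3 holds for the actual configuration with an extra error $O_K(\omega)$.

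*Case $\omega\le\omega_0$ and $Q<Q_0$.* By (3), each weighted report has norm at most $\sqrt{2Q_0}$, so an honest deviator almost dictates the aggregate. The comparison in the previous case still applies to the $x_c^\circ$. For small $Q_0$, $\omega_0$ and $\varepsilon_0$, we get $F_c(x_c^\circ)\le1/4$ for every $c$ and $L(\mu)\ge3/4$. Then (9) gives $\mathcal R\ge W+K/2-4\ge W$.

Taking expectations over the three cases proves (8). ∎

In the following corollaries, $o(1)$ stands for $O_K\big((\nu+d^{-1/2})/\varepsilon\big)$. It vanishes as the dimension and the proxy size grow, with no relation required between them.

**Corollary 4.1 (Unmodified FedLBW).** If $\kappa=0$, every equilibrium satisfies
$$\mathrm{SC}\le(1+1/K)\,\mathrm{OPT}+\big(CK\varepsilon+o(1)\big)\varepsilon\zeta^2 .$$
For equal costs, $\mathrm{SC}/\mathrm{OPT}\le1+1/K+CK\varepsilon+o(1)$.

*Proof.* By (1), $V\le2\varepsilon\zeta^2$. ∎

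**Corollary 4.2 (Calibrated offset).** For equal costs, there is $\kappa\in(0,2\varepsilon\zeta^2]$, depending only on $K$, $\zeta$ and the cost function, such that every equilibrium satisfies
$$\mathrm{SC}/\mathrm{OPT}\le1+1/K+C\varepsilon+o(1).$$

*Proof.* The function $\psi_c$ is strictly convex, so $v_c$ depends continuously on $\kappa$. By (1), it lies in $(0,2\varepsilon\zeta^2]$. The intermediate value theorem gives a $\kappa$ with $v_c=\kappa$, and then $V=0$. ∎

**Remark 4.1 (Interpretation).** Apart from the vanishing term, equilibrium misreporting is of order $\varepsilon^2\zeta^2$, compared with the scale $\varepsilon\zeta^2$ of the learning cost.

Only one deviation per client enters the proof. The theorem therefore also applies when clients choose from any menus that contain the honest strategy, and to time averages of no-regret play over independent rounds. For finite menus with finite costs, Nash's theorem supplies exact equilibria. In the unrestricted game we prove only that an approximate equilibrium exists, namely honest play.

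## 5. Results and Discussion

### 5.1. Comparison with FedAvg

**Proposition 5.1.** Let $\Phi_c(n)=\gamma n$ with $\sqrt{K\gamma}\le\zeta^2/2$. In every dimension, each of the following games has an equilibrium with the stated inefficiency.

| Weights | Reports | $\mathrm{SC}/\mathrm{OPT}$ is at least |
|---|---|---|
| (a) Uniform | Forced to be honest | $(K+1)/(2\sqrt K)$ |
| (b) Proportional to verified $n_c$ | Forced to be honest | $1/\varepsilon$ |
| (c) Uniform | Arbitrary, with $\theta_0$ known to the clients | $(K-1)^2/(2\varepsilon)$ |

*Proof.* Recall that $\mathrm{OPT}=\varepsilon\zeta^2\le2\sqrt{K\gamma}$.

(a) Each client minimizes $1/(K^2n)+\gamma n$, so $n=1/(K\sqrt\gamma)$. Then $\mathrm{SC}=1/n+K\gamma n=(K+1)\sqrt\gamma$.

(b) Suppose the other clients make equal efforts with total $t$. Effort $n$ then costs
$$\frac{K\zeta^2}{K-1}\Big(\frac t{t+n}\Big)^2+\frac1{t+n}+\gamma n,$$
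which is convex in $n$. The first-order condition gives a symmetric equilibrium whose total effort solves $\gamma=2s^2/n_{\rm tot}+1/n_{\rm tot}^2$. Hence $\mathrm{SC}\ge\gamma n_{\rm tot}\ge2s^2\ge\zeta^2$.

(c) Let each client report $\theta_0+K(m_c-\theta_0)$ and choose the effort that minimizes $r(n)+\gamma n$, so that $r_c=\sqrt\gamma\le\zeta^2/2$. This is a best response, because the other reports are independent of $\xi_c$ and have mean $\theta_0$. Then
$$\mathrm{SC}\ge K\,\mathbb E\|x-\bar m\|^2=(K-1)^2(\zeta^2-\sqrt\gamma).\qquad∎$$

**Interpretation.** Uniform weights cause free-riding and exaggeration. Sample-size weights cause a wasteful race for influence, whose cost does not vanish as data becomes cheap. Inverse-loss weights avoid all three effects.

### 5.2. Impact of the Weighting Function

**Proposition 5.2 (Only the inverse is truthful).** Let the weights be proportional to $\varphi(L(w_c))$, for any function $\varphi:(0,\infty)\to(0,\infty)$. Consider $K\ge2$ fully informed clients whose optima all lie at distance $s$ from $\mu$. Truthful reporting is an equilibrium for every $s>0$ if and only if $\varphi(b)$ is proportional to $1/b$.

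*Proof.* Sufficiency is Lemma 4.1. For necessity, let client $c$ report $\mu+tu_c/s$ with $0<t\le2s$. The aggregate is $\mu+yu_c/s$, where $y<2s$ has the sign of $t\varphi(s^2+t^2)-s\varphi(2s^2)$. The client gains if $y>0$, so this difference cannot be positive.

With $f(b)=b\varphi(b)$, this says
$$\frac{f(s^2+t^2)}{f(2s^2)}\le\frac{s^2+t^2}{2st}=1+\frac{(t-s)^2}{2st}.$$
Hence $\log f(b')-\log f(b)\le O\big((b'-b)^2/b^2\big)$ for $b'$ near $b$. Exchanging $b$ and $b'$ shows that $\log f$ has derivative zero everywhere. So $f$ is constant. ∎

### 5.3. Impact of Heterogeneity

For linear costs, Corollary 4.2 gives near-optimality when $\sqrt{K\gamma}\ll\zeta^2$. Beyond this threshold, averaging cannot sustain efficient effort, even if effort is verified.

**Proposition 5.3.** Let $\Phi_c(n)=\gamma n$. Suppose that participants make a prescribed common effort, report honestly and are weighted equally, and that a client may abstain at no cost. If full participation is an equilibrium, then
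$$\frac{\mathrm{SC}}{\mathrm{OPT}}\ge\min\Big\{\frac{\sqrt{K\gamma}}{12\zeta^2},\ \sqrt{\frac{K-1}8}\Big\}.$$

*Proof.* Let $v=1/n$. A participant has cost $s^2+v/K+\gamma/v$, and a lone abstainer has cost $\zeta^2+(\zeta^2+v)/(K-1)$. Participation therefore requires $K\gamma/v\le3\zeta^2+v/(K-1)$. This implies
$$v\ge\min\Big\{\frac{K\gamma}{6\zeta^2},\ \sqrt{\frac{K\gamma(K-1)}2}\Big\}.$$
Now use $\mathrm{SC}\ge v$ and $\mathrm{OPT}\le2\sqrt{K\gamma}$. ∎

## 6. Conclusions and Future Scope

When heterogeneity dominates the cost of learning, influence over the shared model can take the place of money. In the model studied here, inverse-loss weighting makes every equilibrium nearly truthful and nearly socially optimal, and no other function of the loss is exactly truthful.

Three extensions remain open: clients with unequal and private levels of heterogeneity, non-quadratic losses such as cross-entropy, and repeated rounds in which clients learn about the proxy. We have also not optimized the constant $C_K$ or the requirement $K\ge20$.
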